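# Finite Termination of Matrix-valued Iterative Projections

Claude

*Autonomous unpublished manuscript*

Technical Report

**Abstract**

The Hessian approximation scheme of Leventhal and Lewis projects a symmetric $n\times n$ error matrix along random rank-one matrices, and converges with time constant $n(n+2)/2$. We ask how soon the same iteration can annihilate every initial error if its directions are designed in advance. At least $n(n+2)/2$ steps are necessary, and equality holds precisely when the directions run through a complete set of mutually unbiased bases. This determines the optimum when $n$ is a power of four. In almost all dimensions an arithmetic obstruction costs more than $n^{1/4}/\ln n$ further steps, yet $(1/2+o(1))n^2$ steps suffice in every dimension. Tolerating a relative error $\eta$ lowers the bound $n(n+2)/2$ by at most $54\,\eta^{1/3}n$.

## 1 Introduction

Take a vector in $\mathbb R^n$ and project it successively on hyperplanes through the origin. With random hyperplanes the vector tends to zero. With the $n$ coordinate hyperplanes it arrives there, after one step per dimension.

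This report treats the corresponding question in the space $\mathrm{SYM}_n$ of real symmetric matrices, $n\ge2$, with scalar product $A\bullet B=\mathrm{Tr}[AB]$. Given unit vectors $\mathbf u_1,\mathbf u_2,\ldots\in\mathbb R^n$, let

$$X_k=X_{k-1}-(X_{k-1}\bullet U_k)U_k,\qquad U_k=\mathbf u_k\mathbf u_k^T.\tag{1}$$

For independent uniform directions this is the *Matrix Random Projection Scheme* (MRP) of Stich, Müller and Gärtner [9]. It describes the error of the Hessian estimator of Leventhal and Lewis [7], who proved

$$\mathbb E\|X_k\|_F^2\le\Big(1-\frac{2}{n(n+2)}\Big)^k\|X_0\|_F^2.\tag{2}$$

The exact expectation, computed in [9], shows that this rate is essentially tight.

We call a sequence $\mathbf u_1,\ldots,\mathbf u_m$ a *schedule*, and write $T_k$ for the linear map $X_0\mapsto X_k$. The schedule *terminates* if $T_m=0$. Our question is: **what is the length $\ell(n)$ of a shortest terminating schedule?**

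The rest of this introduction collects what is elementary or already known. Section 2 contains the results, and Section 3 applies them to Hessian estimation. Appendix A proves the two introductory remarks. Appendices B and C contain the two longer estimates needed in Section 2.

### 1.1 First observations

The dimension of $\mathrm{SYM}_n$ is $N=n(n+1)/2$. One cannot simply project along an orthonormal basis of this space. Indeed $U_k\bullet U_l=\langle\mathbf u_k,\mathbf u_l\rangle^2$, so at most $n$ of the matrices $U_k$ are pairwise orthogonal. Terminating schedules exist nevertheless.

**Remark 1.1.** *Let $\mathbf e_1,\ldots,\mathbf e_n$ be the standard basis.*

*(i) The directions $\mathbf e_1,\ldots,\mathbf e_n$ set the diagonal to zero and change nothing else.*

*(ii) If the diagonal is zero, the two directions $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ together set the entries $ij$ and $ji$ to zero and change nothing else.*

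*(iii) $N\le\ell(n)\le n^2$.*

### 1.2 Mutually unbiased bases

Two orthonormal bases of $\mathbb R^n$ are *unbiased* if $\langle\mathbf u,\mathbf v\rangle^2=1/n$ for all $\mathbf u$ in one and $\mathbf v$ in the other. There are at most $n/2+1$ mutually unbiased bases, and a set of this size is called *complete*. Complete sets exist for $n=2$ and for every power of four. The latter construction uses Kerdock codes; see Cameron and Seidel [5] and Calderbank et al. [4].

**Remark 1.2.** *A complete set of mutually unbiased bases, listed one basis after another, is a terminating schedule.*

This remark is not new. Its complex version is the single-sweep convergence observed by Uzcátegui Contreras, Senno and Goyeneche [10] in quantum state estimation. It is the closest earlier result we know.

### 1.3 Motivation

The bounds in Remark 1.1 differ by a factor of two, and Remark 1.2 applies only in rare dimensions. Even three mutually unbiased real bases force $n$ to be a square, as shown by Boykin et al. [2].

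Dependent directions have been used in (1) before. Maritan, Dey and Schenato [8] draw random orthonormal frames and report improved accuracy in experiments. Also, (1) is a Kaczmarz iteration, and Yu and Diakonikolas [11] give tight convergence bounds for a given sequence of Kaczmarz rows. Here we optimize over all sequences of rank-one rows. For this problem we know of no earlier lower bound beyond $N$, no converse to Remark 1.2, and no improvement on the leading term $n^2$ that holds in all dimensions.

## 2 Termination of the Projection Scheme

Throughout we use the parameters

$$N=\frac{n(n+1)}2,\qquad \tau=\tau(n)=\frac{n(n+2)}2=N+\frac n2.$$

They satisfy $N-1=(1-1/n)\tau$. Note that the factor in (2) is $1-1/\tau$. For $A\in\mathrm{SYM}_n$, let $A^\circ=A-\mathrm{Tr}[A]I_n/n$ be its traceless part, and let $A\otimes A$ be the operator $X\mapsto(A\bullet X)A$. All implied constants are absolute.

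### 2.1 The main theorems

**Theorem 2.1.** *Let $n\ge2$.*

*(i) $\ell(n)\ge\tau$.*

*(ii) A schedule of length $\tau$ terminates if and only if it lists a complete set of mutually unbiased bases, one basis after another. In particular, $\ell(n)=\tau$ for $n=2$ and for all powers of four.*

*(iii) For $h\ge1$ and $x\ge2$, only $O(h^2\sqrt x\ln x)$ dimensions $n\le x$ satisfy $\ell(n)\le\tau(n)+h$. In particular,*

$$\ell(n)>\frac{n(n+2)}2+\frac{n^{1/4}}{\ln n}$$

*for all but $O(x/\ln x)$ dimensions $n\le x$.*

*(iv) $\ell(n)\le n^2/2+O(n^{99/59})$, where $99/59<1.68$.*

The $n/2$ steps by which $\tau$ exceeds the dimension are not caused by insisting on an error of exactly zero. Most of them are needed already for a small fixed accuracy, independent of $n$.

**Theorem 2.2.** *Let $0\le\eta<1$. If a schedule of length $m$ satisfies $\|X_m\|_F\le\eta\|X_0\|_F$ for all $X_0\in\mathrm{SYM}_n$, then*

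$$m\ge\tau-54\,\eta^{1/3}n.$$

### 2.2 Structure of terminating schedules

Every short terminating schedule resembles the one in Remark 1.2, in the following sense.

**Lemma 2.3.** *Consider a terminating schedule of length $m=\tau+g$.*

*(i) The schedule splits into $J=m-N+1=n/2+g+1$ consecutive* runs, *each consisting of orthonormal vectors. We have $nJ-m=g(n-1)$, and $g\ge0$.*

*(ii) There are an orthonormal basis $E_1,\ldots,E_{N-1}$ of the traceless symmetric matrices and numbers $\mu_i\ge0$ with $\sum_i\mu_i\le g$ such that*

$$\sum_k U_k^\circ\otimes U_k^\circ=\sum_i(1+\mu_i)\,E_i\otimes E_i.$$

*(iii) Summing over ordered pairs $k,l$ in different runs,*

$$\sum\Big(\langle\mathbf u_k,\mathbf u_l\rangle^2-\frac1n\Big)^2\le g^2+2g.$$

*Proof.* (i) Let $R_k$ be the range of $T_k$, with $R_0=\mathrm{SYM}_n$. Call step $k$ *productive* if $U_k\in R_{k-1}$. The kernel of the $k$-th projection is spanned by $U_k$. Hence a productive step lowers the dimension of the range by one, and any other step preserves it. A productive step also satisfies $R_k\subseteq R_{k-1}$, by (1).

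There are exactly $N$ productive steps, and step 1 is among them. Start a run at step 1 and at each of the $m-N$ unproductive steps. If $l<k$ lie in the same run, then steps $l+1,\ldots,k$ are productive, so

$$U_k\in R_{k-1}\subseteq R_l\subseteq U_l^\perp.$$

Thus $\mathbf u_k\perp\mathbf u_l$. Each run has at most $n$ elements, and therefore

$$0\le nJ-m=(n-1)m-n(N-1)=g(n-1).$$

(ii) Put $c_k=X_{k-1}\bullet U_k$. Since $X_m=0$, we have $X_0=\sum c_kU_k$ and, by Pythagoras at each step, $\|X_0\|_F^2=\sum c_k^2$. Consequently

$$\|X_0\|_F^2=\sum_kc_k(X_0\bullet U_k)\le\|X_0\|_F\Big(\sum_k(X_0\bullet U_k)^2\Big)^{1/2}.$$

For traceless $X_0$ we may replace $U_k$ by $U_k^\circ$. So on the traceless matrices all eigenvalues of $\sum U_k^\circ\otimes U_k^\circ$ are at least one. Their sum is $m(1-1/n)=N-1+g(1-1/n)$.

(iii) We use the second-moment count familiar from the Welch bound. We have $U_k^\circ\bullet U_l^\circ=\langle\mathbf u_k,\mathbf u_l\rangle^2-1/n$, and by (ii)

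$$\sum_{k,l}(U_k^\circ\bullet U_l^\circ)^2=\sum_i(1+\mu_i)^2\le N-1+2g+g^2.$$

The pairs inside a run of length $p$, including those with $k=l$, contribute

$$p(1-1/n)^2+p(p-1)/n^2=p-1+(1-p/n)^2\ge p-1.$$

All runs together contribute at least $m-J=N-1$. Subtracting gives the claim. □

When $g$ is small, Lemma 2.3 restricts the dimension itself. The proof of the next statement is in Appendix B.

**Proposition 2.4.** *Let $n$ be sufficiently large, $1\le h\le n^{1/4}$, and $\ell(n)\le\tau+h$. Then there is a positive integer $j=O(\sqrt{h\ln n})$ with*

$$\operatorname{dist}(j\sqrt n,\mathbb Z)=O\Big(\sqrt{h^3\ln(n)/n}\Big).$$

### 2.3 Proof of Theorem 2.1

*Parts (i) and (ii).* The bound is Lemma 2.3 (i). If $g=0$, then $m=nJ$, so all $n/2+1$ runs are orthonormal bases. They are mutually unbiased by Lemma 2.3 (iii). The converse is Remark 1.2.

*Part (iii).* By dyadic summation it suffices to show, for large $y$, that $O(h^2\sqrt y\ln y)$ dimensions $n\in(y,2y]$ satisfy $\ell(n)\le\tau+h$. This is trivial if $h>y^{1/4}$.

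Otherwise Proposition 2.4 provides, for each such $n$, integers $a$ and $1\le j\le j_0$ with $|j\sqrt n-a|\le\delta$, where

$$j_0=O\big(\sqrt{h\ln y}\big),\qquad\delta=O\big(\sqrt{h^3\ln(y)/y}\big).$$

For fixed $j$ there are $O(j\sqrt y)$ possible values of $a$. Each confines $n$ to an interval of length $O(\delta\sqrt y/j)$. The number of dimensions is thus

$$O\Big(\sum_{j\le j_0}j\sqrt y\,\big(1+\delta\sqrt y/j\big)\Big)=O\big(j_0^2\sqrt y+j_0\delta y\big)=O(h^2\sqrt y\ln y).$$

The second assertion follows with $h=x^{1/4}/\ln x$.

*Part (iv).* We apply Remark 1.2 on the blocks of a transversal design. Placing small orthonormal bases on the blocks of a design is a known device for constructing approximately unbiased bases; see [6].

Let $q$ be a power of four. Rotate a complete set in $\mathbb R^q$ so that its first basis is the standard one. That basis does not change a matrix with zero diagonal, so the other $q^2/2$ directions annihilate every such matrix. Directions supported on a set of $q$ coordinates read and change only the corresponding principal submatrix. Hence, in an $n\times n$ matrix with zero diagonal, we can erase any prescribed $q\times q$ principal submatrix in $q^2/2$ steps without changing any other entry.

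Now let $q$ be the largest power of four not exceeding $n^{19/59}$, and let $p$ be the largest prime not exceeding $n/q$. Baker, Harman and Pintz [1] proved that $[z-z^{21/40},z]$ contains a prime for all large $z$. For large $n$ this gives

$$q\le p=O(n^{40/59}),\qquad n-pq=O(n^{40/59}).$$

Label $pq$ of the coordinates by $\{0,\ldots,q-1\}\times\mathbb F_p$. For $a,b\in\mathbb F_p$ form the block $\{(i,ai+b):0\le i<q\}$. Any two labels with different first components lie in a common block.

First erase the diagonal, then the $p^2$ blocks. At most $qp^2/2+n(n-pq)$ pairs of coordinates remain, and we erase them by Remark 1.1 (ii). The number of steps is at most

$$n+\frac{p^2q^2}2+qp^2+2n(n-pq)\le\frac{n^2}2+O(n^{99/59}).\qquad\square$$

### 2.4 Approximate termination

The rank count in Lemma 2.3 does not survive perturbations. We replace it by an estimate for singular values $\sigma_1\ge\sigma_2\ge\cdots$, with the convention that $\sigma_i=0$ when $i$ exceeds the size of the matrix.

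Let $W_1,\ldots,W_J\in\mathrm{SYM}_n$ have Frobenius norm one and arbitrary rank. Let $T$ be the product of the projections along $W_1,\ldots,W_J$, applied in this order. Let $L$ be the strictly lower triangular part of their Gram matrix, a standard object in the analysis of Kaczmarz sweeps [11]. Put $\Theta=L(I+L)^{-1}$. The next lemma is proved in Appendix C.

**Lemma 2.5.** *(i) $T$ and $\Theta$ are contractions with the same singular values in $[0,1)$, counted with multiplicity among their $N$ and $J$ singular values respectively.*

*(ii) For every $0<\lambda<1$,*

$$\sum_{i=1}^J\min\Big\{1,\frac{\sigma_i(\Theta)^2}{\lambda^2}\Big\}\ge\frac{(1-\lambda)^2}{n}\sum_{j=1}^J\mathrm{Tr}[W_j]^2-1.$$

Applied directly to a schedule, the left side has about $n^2/2$ terms, and the small ones could add up. We therefore first merge the steps into $O(n)$ groups.

*Proof of Theorem 2.2.* Put $r=m-N$ and $\varepsilon=\eta^{1/3}$. The map $T_m$ fixes every matrix orthogonal to all $U_k$, so $r\ge0$. This settles the case $\varepsilon\ge1/108$, and Theorem 2.1 settles $\varepsilon=0$. Assume $0<\varepsilon<1/108$ and $m\le\tau$.

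Let $L$ belong to $U_1,\ldots,U_m$. By Lemma 2.5 (i), we have $\|L\mathbf d\|\le\eta\|(I+L)\mathbf d\|$ on a subspace of dimension $N$. On this subspace $\|L\mathbf d\|\le2\eta\|\mathbf d\|$, so $\sigma_{r+1}(L)\le2\eta$.

We use one general fact. If a square matrix $K$ satisfies $I+K+K^T\succeq0$, then $\|K\mathbf d\|\le\|(I+K)\mathbf d\|$ and hence $\|\mathbf d\|\le2\|(I+K)\mathbf d\|$ for all $\mathbf d$. Therefore

$$\sigma_i\big(K(I+K)^{-1}\big)\le\min\{1,2\sigma_i(K)\}.\tag{3}$$

For an interval $B$ of indices define

$$\kappa(B)=\frac1{|B|}\sum_{k,l\in B,\ l<k}U_k\bullet U_l\ge0.$$

Given disjoint intervals $B_1<\cdots<B_J$, let $C$ have the orthonormal columns $\mathbf 1_{B_j}/\sqrt{|B_j|}$, and put $K=C^TLC$. This matrix is lower triangular with diagonal entries $\kappa_j=\kappa(B_j)$. It satisfies $I+K+K^T\succeq0$ and $\sigma_{r+1}(K)\le2\eta$.

Set $\delta=4\sqrt\eta<1$. We claim that there are at most $2r$ disjoint intervals with $\kappa>\delta$. For $J>2r$ such intervals, (3) would give the contradiction

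$$(4\eta)^{J/2}=(\delta/2)^J<\prod_j\frac{\kappa_j}{1+\kappa_j}=\det\big(K(I+K)^{-1}\big)\le(4\eta)^{J-r}<(4\eta)^{J/2}.$$

Now partition $\{1,\ldots,m\}$ into intervals $B_1,\ldots,B_J$ from left to right. Close an interval as soon as adding the next index would make $\kappa$ exceed $\delta$. Singletons have $\kappa=0$, so all $\kappa_j\le\delta$. The intervals $B_j$ with odd $j<J$, each extended by its next index, are disjoint and have $\kappa>\delta$. Thus $\lfloor J/2\rfloor\le2r$, that is, $J\le4r+1$.

For this partition define the unit-norm matrices

$$W_j=\frac{\sum_{k\in B_j}U_k}{\sqrt{|B_j|(1+2\kappa_j)}},\qquad\text{so that}\qquad\sum_j\mathrm{Tr}[W_j]^2\ge\frac m{1+2\delta}\ge\frac m{1+8\varepsilon}.$$

The strictly lower triangular part of their Gram matrix is $\hat L=D\,(K-\operatorname{diag}(\kappa_j))\,D$, where $D=\operatorname{diag}((1+2\kappa_j)^{-1/2})$. Hence $\sigma_{r+1}(\hat L)\le2\eta+\delta$. By (3), the corresponding matrix $\hat\Theta$ has $\sigma_{r+1}(\hat\Theta)\le9\sqrt\eta$.

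Lemma 2.5 (ii) with $\lambda=6\varepsilon$ now yields

$$r+(3r+1)\frac{9\varepsilon}4\ge\frac{(1-6\varepsilon)^2}{1+8\varepsilon}\cdot\frac mn-1.$$

It follows that

$$r+1\ge\frac{(1-6\varepsilon)^2}{(1+7\varepsilon)(1+8\varepsilon)}\cdot\frac mn\ge(1-27\varepsilon)\frac mn.$$

Finally $r+1-m/n=(m-\tau)(n-1)/n$, so $\tau-m\le27\varepsilon\tau/(n-1)\le54\varepsilon n$. □

### 2.5 Two variations

**Remark 2.6 (Step sizes).** *Multiply the $k$-th correction in (1) by an arbitrary prescribed real number $\omega_k$. Termination still requires $m\ge\tau-1/2$.*

*Proof.* A step with $\omega_k\ne1$ is invertible. So the $N$ steps that lower the rank are projections with $U_k\in R_{k-1}$. As in Lemma 2.3 (i), at most $n$ of them can be consecutive. The other $m-N$ steps cut them into at most $m-N+1$ stretches. Thus $N\le n(m-N+1)$, which is the claim. □

**Remark 2.7 (Hermitian matrices).** *For the iteration (1) on Hermitian matrices, with $U_k=\mathbf u_k\mathbf u_k^*$, termination requires $n(n+1)$ steps. This many suffice if and only if $\mathbb C^n$ has $n+1$ mutually unbiased bases.*

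*Proof.* The proofs of Remark 1.2 and Lemma 2.3 apply with $N=n^2$, $\tau=n(N-1)/(n-1)=n(n+1)$, $J=n+g+1$ and $U_k\bullet U_l=|\langle\mathbf u_k,\mathbf u_l\rangle|^2$. □

## 3 An Application

To estimate the Hessian $H$ of a quadratic function, Leventhal and Lewis [7] measure one curvature $\mathbf u_k^TH\mathbf u_k$ per step and update

$$Y_k=Y_{k-1}+\big(\mathbf u_k^TH\mathbf u_k-\mathbf u_k^TY_{k-1}\mathbf u_k\big)U_k.$$

The error $X_k=Y_k-H$ obeys (1). Hence a terminating schedule returns $H$ exactly, from any initial estimate. Our results also determine, asymptotically, the best mean square error for every smaller budget. Let

$$\rho_k=\inf\ \sup_{X_0\ne0}\frac{\mathbb E\|X_k\|_F^2}{\|X_0\|_F^2},$$

where the infimum runs over all joint distributions of $\mathbf u_1,\ldots,\mathbf u_k$.

**Corollary 3.1.** *Uniformly in $k$,*

$$\max\{0,1-k/N\}\le\rho_k\le\max\{0,1-k/N\}+O(n^{-19/59}).$$

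*A single random schedule achieves the upper bound for all $k$, and each of its directions is uniform on the sphere.*

*Proof.* The map $T_k$ fixes a subspace of dimension at least $N-k$, so its squared Hilbert–Schmidt norm is at least $N-k$. Averaging $X_0$ over an orthonormal basis gives the lower bound.

For the upper bound take the schedule from the proof of Theorem 2.1 (iv), of length $m$, and continue it arbitrarily. Apply one Haar-distributed orthogonal matrix $Q$ to all directions. The cases $k<n$ and $k\ge m$ are trivial, so let $n\le k<m$.

The unrotated map $T_k$ annihilates $I_n$. It is a contraction of rank at most $m-k$, since the remaining steps reduce its rank to zero. The orthogonal group acts irreducibly on the traceless symmetric matrices, so $Q^TX_0^\circ Q$ has isotropic second moments in that space. Hence

$$\mathbb E\|X_k\|_F^2=\mathbb E\|T_k(Q^TX_0^\circ Q)\|_F^2\le\frac{m-k}{N-1}\|X_0\|_F^2.$$

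It remains to insert $m=N+O(n^{99/59})$. □

For comparison, let $X_0$ be traceless and $k\sim cn^2/2$ with $c$ fixed. By [9, Theorem 2.1], independent directions leave the fraction $e^{-c}+o(1)$ of the squared error. Optimal dependent directions leave $\max\{0,1-c\}+o(1)$.

## 4 Discussion and Conclusions

The number $n(n+2)/2$ has two meanings for the iteration (1). It is the time constant of the random scheme, and it is the earliest time at which a designed scheme can finish. It is attained exactly when a complete set of mutually unbiased bases exists, and up to a factor $1+o(1)$ in all dimensions.

The lower bounds concern the projection update. An algorithm that stores its measurements and solves a linear system recovers $H$ from $N$ of them. We have also assumed that the directions do not depend on the measured values, and we do not know whether adaptive directions can beat $\tau$.

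The size of $\ell(n)-\tau$ in a typical dimension remains open. Theorem 2.1 places it between $n^{1/4}/\ln n$ and $O(n^{1.68})$.

## A Elementary Proofs

Consecutive steps with orthonormal directions have orthonormal matrices $U_k$. Together they subtract the orthogonal projection on the span of these matrices. Both proofs use this fact.

*Proof of Remark 1.1.* Part (i) is immediate. In (ii), call the two rank-one matrices $U_\pm$. Then $X\bullet U_\pm=\pm X_{ij}$ and $U_+-U_-=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$, which gives the claim. So $n+2\binom n2=n^2$ steps suffice. Each step lowers the rank of $T_k$ by at most one, so $N$ steps are necessary. □

*Proof of Remark 1.2.* The matrices $U_k$ of the $j$-th basis span $\mathbb RI_n\oplus\mathcal V_j$, where $\mathcal V_j$ is the span of their traceless parts and has dimension $n-1$. Unbiasedness says that the spaces $\mathcal V_j$ are pairwise orthogonal. Since $1+(n/2+1)(n-1)=N$, we obtain an orthogonal decomposition

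$$\mathrm{SYM}_n=\mathbb RI_n\oplus\mathcal V_1\oplus\cdots\oplus\mathcal V_{n/2+1}.$$

The $j$-th basis erases the components in $\mathbb RI_n$ and $\mathcal V_j$ and leaves the others unchanged. □

## B Rational Approximations of $\sqrt n$

Our starting point is the integrality argument of [2]. Two vectors unbiased to an orthonormal basis have coordinates $\pm1/\sqrt n$, so $n$ times their scalar product is an integer. If they are also unbiased to each other, this integer is $\pm\sqrt n$.

In our setting a run may miss $O(h)$ dimensions, and the missing coordinates destroy integrality. We cancel them by a short integer combination of directions, found by the pigeonhole principle as in Siegel's lemma.

*Proof of Proposition 2.4.* Take a terminating schedule of length $m=\tau+g$ with $g\le h$, and its runs from Lemma 2.3. Then $m=(1/2+o(1))n^2$ and $J=(1/2+o(1))n$, with $n/2\le J\le n$. All $o(1)$ terms are uniform for $h\le n^{1/4}$. Since the runs are orthonormal,

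$$\sum_kU_k\preceq JI_n\preceq nI_n.\tag{4}$$

For $k,l$ in different runs let $s_{kl}\in\{\pm1\}$ be the sign of $\langle\mathbf u_k,\mathbf u_l\rangle$, taking $+1$ at zero. For $k\ne l$ in the same run let $s_{kl}=0$. Put

$$f_{kl}=\sqrt n\,\langle\mathbf u_k,\mathbf u_l\rangle-s_{kl}.$$

This vanishes inside a run. Since $|z-1|\le|z^2-1|$ for $z\ge0$, Lemma 2.3 (iii) gives

$$\sum_{k\ne l}f_{kl}^2\le3n^2h^2.\tag{5}$$

**Step 1: a reference run.** Averaged over the runs $B$, the number $n-|B|$ is at most $2h$, and $\sum_{b\in B,\,k\notin B}f_{bk}^2$ is at most $6nh^2$. By Markov's inequality we can fix a run $B$ for which these quantities are at most $6h$ and $18nh^2$.

For $k\notin B$ write

$$\sqrt n\,\mathbf u_k=\mathbf a_k+\mathbf y_k+\mathbf x_k,\qquad\mathbf a_k=\sum_{b\in B}s_{bk}\mathbf u_b,\qquad\mathbf y_k=\sum_{b\in B}f_{bk}\mathbf u_b.$$

Here $\mathbf x_k$ is the component orthogonal to the run $B$. It lies in a fixed space of dimension $d=n-|B|\le6h$. All products $\langle\mathbf a_k,\mathbf a_l\rangle$ are integers, and $\sum_k\|\mathbf y_k\|^2\le18nh^2$.

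For distinct $k,l\notin B$, expanding $\langle\sqrt n\,\mathbf u_k-\mathbf y_k,\sqrt n\,\mathbf u_l-\mathbf y_l\rangle$ gives

$$\sqrt n\,s_{kl}=\langle\mathbf a_k,\mathbf a_l\rangle+\langle\mathbf x_k,\mathbf x_l\rangle+\psi_{kl},\tag{6}$$

where

$$\psi_{kl}=\sqrt n\,\big(\langle\mathbf u_k,\mathbf y_l\rangle+\langle\mathbf y_k,\mathbf u_l\rangle-f_{kl}\big)-\langle\mathbf y_k,\mathbf y_l\rangle.$$

By (4), $\sum_{k,l}\langle\mathbf u_k,\mathbf y_l\rangle^2=O(n^2h^2)$. By Cauchy–Schwarz, $\sum_{k,l}\langle\mathbf y_k,\mathbf y_l\rangle^2=O(n^2h^4)$. Together with (5) and $h^2\le n$, this yields

$$\sum_{k,l\notin B,\ k\ne l}\big(\psi_{kl}^2+nf_{kl}^2\big)=O(n^3h^2).\tag{7}$$

**Step 2: moments of scalar products.** With the notation of Lemma 2.3 (ii), define

$$F_1=JI_n-\sum_kU_k,\qquad F_2=\sum_i\mu_iE_i^2,\qquad F=F_1+nF_2.$$

These matrices are positive semidefinite, with $\mathrm{Tr}[F_1]\le nh$ and $\mathrm{Tr}[F_2]\le h$. By (4),

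$$\sum_k\mathbf u_k^TF\mathbf u_k\le2n^2h.\tag{8}$$

For a unit vector $\mathbf w$ put $Z_l=\sqrt n\,\langle\mathbf w,\mathbf u_l\rangle$. Then $Z_l^2-1=n\,(\mathbf w\mathbf w^T\bullet U_l^\circ)$, and

$$\begin{aligned}\sum_lZ_l^2&=n\,(J-\mathbf w^TF_1\mathbf w),\\ \sum_l(Z_l^2-1)^2&=n^2\sum_i(1+\mu_i)(\mathbf w^TE_i\mathbf w)^2\le n^2(1+\mathbf w^TF_2\mathbf w).\end{aligned}\tag{9}$$

The last step uses Bessel's inequality and $(\mathbf w^TE_i\mathbf w)^2\le\mathbf w^TE_i^2\mathbf w$.

**Step 3: typical directions.** By (7), (8) and Markov's inequality, at least half of the indices $k\notin B$ satisfy both

$$\sum_{l\notin B,\ l\ne k}\big(\psi_{kl}^2+nf_{kl}^2\big)=O(nh^2)\qquad\text{and}\qquad\mathbf u_k^TF\mathbf u_k=O(h).\tag{10}$$

Some run contains at least $n/4$ such indices. Choose a set $A$ of $t=\lceil30h\ln n\rceil$ of them.

Let $\mathbf w$ be any unit vector in the span of the orthonormal vectors $\mathbf u_k$, $k\in A$. Then

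$$\mathbf w^TF\mathbf w\le\sum_{k\in A}\mathbf u_k^TF\mathbf u_k=O(th)=o(n).$$

For a uniformly random index $l$, (9) thus gives $\mathbb E[Z_l^2]=1+o(1)$ and $\mathbb E[Z_l^4]\le3+o(1)$. The Paley–Zygmund inequality shows that $|Z_l|\ge1/2$ with probability at least $3/16-o(1)$. Markov's inequality shows that $|Z_l|>4$ with probability at most $1/16+o(1)$. As $|A\cup B|=o(m)$, we conclude that for every such $\mathbf w$,

$$\tfrac12\le|Z_l|\le4\quad\text{for at least }m/10\text{ indices }l\notin A\cup B.\tag{11}$$

**Step 4: cancelling the missing coordinates.** On $\mathbb R^A$ consider the positive semidefinite form

$$\mathcal Q(\boldsymbol\xi)=\sum_{l\notin A\cup B}\bigg[\Big(\sum_{k\in A}\xi_k\psi_{kl}\Big)^2+n\Big(\sum_{k\in A}\xi_kf_{kl}\Big)^2\bigg].$$

By (10), its average over $\{\pm1\}^A$ is $O(tnh^2)$. On at least $2^{t-1}$ sign vectors it is at most twice this average.

The corresponding points $\sum_k\xi_k\mathbf x_k$ are projections of vectors of length $\sqrt{nt}\le n$. So they lie in a $d$-dimensional ball of radius $n$. This ball can be covered by at most

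$$(1+4n^2)^d\le n^{18h}<2^{t-1}$$

balls of radius $1/(2n)$. Two distinct sign vectors therefore give points in the same small ball. Half their difference is a nonzero vector $\boldsymbol\zeta\in\{0,\pm1\}^A$ with

$$\Big\|\sum_k\zeta_k\mathbf x_k\Big\|\le\frac1n,\qquad\mathcal Q(\boldsymbol\zeta)=O(tnh^2).$$

Apply (11) to $\mathbf w=\sum_k\zeta_k\mathbf u_k/\|\boldsymbol\zeta\|$. Among the indices it provides, choose $l$ whose term in $\mathcal Q(\boldsymbol\zeta)$ is $O(th^2/n)$, which is $o(1)$. Consider the integer

$$j=\sum_{k\in A}\zeta_ks_{kl}=\|\boldsymbol\zeta\|Z_l-\sum_{k\in A}\zeta_kf_{kl}.$$

Since $1\le\|\boldsymbol\zeta\|\le\sqrt t$, we have $1/2-o(1)\le|j|\le5\sqrt t$. In particular $j\ne0$.

Multiply (6) by $\zeta_k$ and sum over $k\in A$. Using $\|\mathbf x_l\|\le\sqrt n$, we obtain

$$\operatorname{dist}(j\sqrt n,\mathbb Z)\le\frac1{\sqrt n}+\Big|\sum_k\zeta_k\psi_{kl}\Big|=O\big(h\sqrt{t/n}\big).$$

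Thus $|j|$ has the required properties. □

## C Singular Values of a Product of Projections

*Proof of Lemma 2.5 (i).* On $\mathrm{SYM}_n\oplus\mathbb R^J$, let step $j$ exchange the coefficient of the matrix along $W_j$ with the $j$-th coordinate of the vector. Each step is an orthogonal map, and so is the composition of all $J$ steps.

Started at $(X,\mathbf 0)$, the composition produces the matrix $TX$. Started at $(0,\mathbf y)$, step $j$ outputs a number $c_j$ and adds $d_jW_j$ to the matrix, where $d_j=y_j-c_j$. Here $\mathbf c=L\mathbf d$, so $\mathbf y=(I+L)\mathbf d$ and $\mathbf c=\Theta\mathbf y$. The composition therefore has the block form

$$\begin{bmatrix}T&*\\ \Gamma&\Theta\end{bmatrix}.$$

Orthogonality gives $I-T^*T=\Gamma^*\Gamma$ and $I-\Theta\Theta^T=\Gamma\Gamma^*$. These two operators are positive semidefinite and have the same nonzero eigenvalues. □

For part (ii) we show that a resolvent of the partial products follows a BFGS recursion. We then track its trace, as is customary for quasi-Newton updates [3].

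*Proof of Lemma 2.5 (ii).* Let $\mathcal I$ be the identity on $\mathrm{SYM}_n$, and write $\operatorname{tr}$ for the trace of operators on this space. Put $s=\lambda^2$ and $t=1/s-1$, and define

$$P_j=\mathcal I-W_j\otimes W_j,\qquad T_j=P_j\cdots P_1,\qquad M_j=(\mathcal I+tT_jT_j^*)^{-1}.$$

Then $M_0=s\mathcal I$ and $s\mathcal I\preceq M_j\preceq\mathcal I$. Let $G_j=M_{j-1}W_j$ and $a_j=W_j\bullet G_j\ge s$. We claim that

$$M_j=M_{j-1}-\frac{G_j\otimes G_j}{a_j}+W_j\otimes W_j.\tag{12}$$

Indeed, $M_j^{-1}=P_jM_{j-1}^{-1}P_j+W_j\otimes W_j$. The self-adjoint operator $M'=M_{j-1}-G_j\otimes G_j/a_j$ annihilates $W_j$, so $P_jM'=M'$. Also $P_jM_{j-1}^{-1}M'=P_j$, because $M_{j-1}^{-1}G_j=W_j$. Hence $M_j^{-1}(M'+W_j\otimes W_j)=\mathcal I$, which is (12).

Write $G_j=sW_j+V_j$. Since $W_j\bullet V_j=a_j-s$,

$$\|G_j\|_F^2=\|V_j\|_F^2+2sa_j-s^2\ge\|V_j\|_F^2+sa_j.$$

Taking traces in (12) and summing over $j$ gives

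$$\Phi:=\sum_j\frac{\|V_j\|_F^2}{a_j}\le(J-N)(1-s)+\operatorname{tr}(\mathcal I-M_J).$$

Let $\varphi(\sigma)=t\sigma^2/(1+t\sigma^2)$. Then $\varphi(1)=1-s$ and $\operatorname{tr}(\mathcal I-M_J)=\sum_{i=1}^N\varphi(\sigma_i(T))$. By part (i),

$$\Phi\le\sum_{i=1}^J\varphi(\sigma_i(\Theta))\le\sum_{i=1}^J\min\{1,\sigma_i(\Theta)^2/\lambda^2\}.\tag{13}$$

Next evaluate the quadratic forms in (12) at the matrix $I_n$, and put $\nu=\sum_j\mathrm{Tr}[W_j]^2$. This gives

$$\nu-\sum_j\frac{\mathrm{Tr}[G_j]^2}{a_j}=I_n\bullet(M_J-M_0)I_n\le n.$$

By convexity of the square and $\mathrm{Tr}[V_j]^2\le n\|V_j\|_F^2$,

$$\mathrm{Tr}[G_j]^2\le\frac{s^2\,\mathrm{Tr}[W_j]^2}{\lambda}+\frac{n\|V_j\|_F^2}{1-\lambda}.$$

Divide by $a_j$, use $a_j\ge s=\lambda^2$ in the first term, and sum over $j$. We find

$$\nu-n\le\lambda\nu+\frac{n\Phi}{1-\lambda}.$$

Hence $\Phi\ge(1-\lambda)^2\nu/n-1$, and (13) completes the proof. □
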